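# A CENTRAL LIMIT THEOREM FOR THE $L_2$ ERROR OF NONLINEAR WAVELET DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distribution of the integrated squared error of wavelet shrinkage estimators of a bounded density on the line. For term-by-term rules which move each empirical coefficient by at most a multiple of $\sqrt{\log n/n}$, the error is asymptotically normal whenever its standard deviation is of larger order than $(\log n)^2/n$. No smoothness is assumed. For hard and soft thresholding, under a restriction on the finest levels, this condition holds as soon as one interval on which the density is bounded away from zero carries many more than $(\log n)^6$ coefficients above the threshold. The variance is evaluated for piecewise continuous densities bounded away from zero on their support. For a class of piecewise smooth densities, the limit law survives when the estimate is corrected to be a proper density. Some condition is necessary: hard thresholding can produce a two-point limit law, with standard deviation of order $(\log n)/n$.

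*Key words and phrases:* Wavelet thresholding, positive density estimator, integrated squared error, central limit theorem, Poissonization.

## 1. Introduction

Let $\hat f_n$ be an estimate of a density $f$ on the real line, based on independent observations $X_1,\ldots,X_n$, and let $I_n=\int(\hat f_n-f)^2dx$. The limit law of $I_n$ is well understood for linear estimators. Ghorai (1980) obtained it for orthogonal series, Hall (1984) for kernels, and Zhang and Zheng (1999) for wavelet projections. Lu (2012) added a Berry–Esseen bound in the wavelet case, and Robins *et al.* (2016) treated general quadratic statistics. Ghorai (2003) considered the positive wavelet estimator of Walter and Shen (1999), and found three normal regimes for piecewise twice differentiable densities. All this work depends on $I_n$ being quadratic in the empirical measure.

The main advantages of wavelets, however, belong to nonlinear estimators. Donoho *et al.* (1996) proved that thresholding is nearly minimax over a scale of Besov classes on which linear methods can be polynomially worse. Hall and Patil (1995) computed $EI_n$ for threshold estimators, and Chicken and Cai (2005) studied the risk of block rules. We know of no limit law for $I_n$ itself for any of these estimators. Closest are the results of Genovese and Wasserman (2005), on the difference between the loss of soft thresholding and an estimate of it in Gaussian regression, and of Giné and Nickl (2009), on the distribution function of the hard threshold estimate. The difficulty is that $I_n$ is no longer a U-statistic. It may be discontinuous in the data, and every coarse coefficient is dependent on a large number of fine ones.

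This paper supplies the limit law. Theorem 3.1 bounds the distance to normality for every bounded density and a general class of local rules, in terms of the variance of $I_n$ alone. Theorem 3.2 shows, for hard and soft thresholding, that the variance condition can be verified on a single interval, and evaluates the variance under further conditions. Theorem 3.3 gives the same limit for a positive, normalized threshold estimate of a piecewise smooth density. Theorem 3.4 shows that for term-by-term rules the variance condition cannot be weakened by a factor $\log n$. Multivariate densities, and thresholds chosen from the whole sample, are not treated.

The proof rests on the fact that a point of the line meets only $O(\log n)$ of the wavelets used. Hence the error can be cut at any point, at small cost, into two parts which are independent for a Poisson sample. Cutting into blocks is a classical device, and conditions involving only the variance are familiar for $m$-dependent sums (see Janson (2021)). To return to a fixed sample size we set aside a small interval, as in Beirlant and Mason (1995) and Giné *et al.* (2003).

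## 2. Notations and some preliminaries

Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis. We assume that both are bounded and vanish outside $[-D,D]$, that $\int\phi=1$, and that $\psi$ has bounded variation. Then $\sum_k\phi(x-k)=1$ and $\int\psi=0$. Let $r\ge1$ be the least integer with $\int x^r\psi(x)dx\ne0$. Put $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$ for $j\ge0$, and $\psi_{-1,k}(x)=\phi(x-k)$. For $\lambda=(j,k)$ define
$$\beta_\lambda=\int\psi_\lambda f,\qquad \hat\beta_\lambda=\frac1n\sum_{i=1}^n\psi_\lambda(X_i).$$
Let $\Lambda_n=\{(j,k):-1\le j\le j_1\}$, where $j_1=j_1(n)$ satisfies $1\le2^{j_1}\le n/\log n$. We consider
$$\hat f_n=\sum_{\lambda\in\Lambda_n}\hat\theta_\lambda\psi_\lambda,\qquad \omega_n^2=\operatorname{Var}(I_n),\qquad \Delta_n=(I_n-EI_n)/\omega_n,$$
under the following conditions, in which $\kappa$ is a constant.

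(A): $f$ is bounded.

(B): There are closed intervals $S_\lambda\supset\operatorname{supp}\psi_\lambda$, $\lambda\in\Lambda_n$, such that no point lies in more than $J_n\le n$ of them. Each $\hat\theta_\lambda$ is a function of the set of observations in $S_\lambda$, is zero when that set is empty, and satisfies $|\hat\theta_\lambda-\hat\beta_\lambda|\le\kappa\sqrt{\log n/n}$.

For term-by-term rules we take $S_{jk}=2^{-j}[k-D,k+D]$ for $j\ge0$ and $S_{-1,k}=[k-D,k+D]$, so that $J_n=O(\log n)$. Block thresholding with blocks of order $\log n$ coefficients satisfies (B) with $J_n=O((\log n)^2)$.

A *threshold estimator* has $\hat\theta_{jk}=T_{t_j}(\hat\beta_{jk})$, where $t_{-1}=0$, $0\le t_j\le\kappa\sqrt{\log n/n}$, and
$$T_t(y)=y1\{|y|>t\}\quad\text{(hard)},\qquad T_t(y)=\operatorname{sgn}(y)(|y|-t)_+\quad\text{(soft)}.$$
Levels with $t_j=0$ are estimated linearly, so any dyadic primary resolution is allowed. With $Z$ standard normal, define
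$$a_\lambda=\sqrt n\beta_\lambda,\qquad \tau_\lambda=\sqrt n\,t_j,\qquad \sigma_\lambda^2=\int\psi_\lambda^2f,\qquad \ell_\lambda(z)=(T_{\tau_\lambda}(a_\lambda+z)-a_\lambda)^2,$$
$$p_\lambda=P(|a_\lambda+\sigma_\lambda Z|>\tau_\lambda),\qquad v_\lambda=\operatorname{Var}\ell_\lambda(\sigma_\lambda Z).$$
For an interval $H$, let $\Lambda_n(H)$ be the set of $\lambda\in\Lambda_n$ with $j\ge0$ and $S_\lambda\subset H$. Put
$$M_n(H)=\sum_{\Lambda_n(H)}p_\lambda,\qquad W_n(H)=\sum_{\Lambda_n(H)}v_\lambda .$$
Thus $M_n(H)$ is the Gaussian approximation to the expected number of coefficients retained in $H$. The next condition refers to a fixed bounded interval $H$. The constant $\kappa_0$, which depends only on $\sup f$ and the wavelets, is fixed in Lemma 3.3.

(C): $f$ is bounded away from zero on $H$, and one of the following holds.

- (C1) $2^{j_1}\le n(\log n)^{-15}$.
- (C2) $f$ is Hölder continuous of some positive order on $H$, and $t_j\ge\kappa_0\sqrt{\log n/n}$ whenever $2^j>n(\log n)^{-15}$.

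The second alternative admits the tuning of Donoho *et al.* (1996), namely $2^{j_1}\asymp n/\log n$ and $t_j=K\sqrt{j/n}$ with $K$ large. We write $\vartheta_H$ for the ratio of the essential supremum to the essential infimum of $f$ on $H$.

We shall need a more general notion. Let $\mu$ be the law of $X_1$, and call a finite subset $\xi$ of the line a configuration. A *local statistic* is a countable sum $F(\xi)=\sum_\lambda g_\lambda(\xi)$ with the following properties:

- $g_\lambda$ takes values in $[0,L]$ and depends only on $\xi\cap S_\lambda$;
- no point lies in more than $J$ of the closed intervals $S_\lambda$;
- $F(\emptyset)<\infty$.

Put $b=JL$. Adding one point to $\xi$ changes $F$ by at most $b$. Let $F_n$ be the value of $F$ at the sample, and let $\Pi$ be a Poisson process with intensity $n\mu$. For an interval $H$ define
$$F_H=\sum_{S_\lambda\subset H}g_\lambda,\qquad s_H^2=\min_a\operatorname{Var}\{F_H(\Pi)-a\Pi(H)\}.$$
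For $H=\mathbb R$ write $s=s_{\mathbb R}$, and let $c$ be the minimizing $a$. Finally put
$$G_H(\xi)=F_H(\xi)-EF_H(\Pi)-c\{\xi(H)-n\mu(H)\},\qquad d(H)=\|G_H(\Pi)\|_2 .$$
Then $d(\mathbb R)=s$ and $d(H)\ge s_H$. At the sample, $G_{\mathbb R}=F_n-EF(\Pi)$.

Suppose that $H$ is cut at $k$ points into intervals $H_0,\ldots,H_k$. An $S_\lambda\subset H$ which lies in none of them contains a cut point. Hence, for every configuration,
$$\Big|G_H-\sum_iG_{H_i}\Big|\le kb.\tag{2.1}$$
The variables $G_{H_i}(\Pi)$ are independent. It follows that any $k$ disjoint subintervals $H_i$ of $H$ satisfy
$$\Big(\sum_i d(H_i)^2\Big)^{1/2}\le d(H)+2kb.\tag{2.2}$$

The letter $C$ denotes constants which may change from line to line, sd denotes standard deviation, and $\Phi$ is the standard normal distribution function.

## 3. Main results

We first state six lemmas, whose proofs are given in Section 4. The first two concern an arbitrary local statistic, and their constants are absolute. The theorems and their proofs come after the lemmas.

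LEMMA 3.1. (i) *$\operatorname{Var}F(\Pi)\le J\sum_\lambda\operatorname{Var}g_\lambda(\Pi)$. The same inequality holds for finite sums of square integrable functions of a Gaussian white noise restricted to the $S_\lambda$.*

(ii) *$|c|\le b$, $s\le b\sqrt n$, and $d(H)\le2b\sqrt{n\mu(H)}$.*

(iii) *$\|G_H(\Pi)\|_4\le C(d(H)+b)$ for every interval $H$.*

LEMMA 3.2. *Put $\gamma=1/160$.*

(i) *$\|F_n-EF(\Pi)\|_4\le C(s+b)$.*

(ii) *If $s\ge b$, then*
$$\Big|\frac{\operatorname{sd}(F_n)}{s}-1\Big|+\sup_x\big|P\{F_n-EF_n\le x\operatorname{sd}(F_n)\}-\Phi(x)\big|\le C(b/s)^\gamma .$$

LEMMA 3.3. *Assume (A) and (B). There is a constant $C_0$, depending only on $\sup f$ and the wavelets, such that for large $n$ the event*
$$\Omega_n=\Big\{\sup_{\Lambda_n}|\hat\beta_\lambda-\beta_\lambda|\le C_0\sqrt{\log n/n}\Big\}$$
*has probability at least $1-n^{-20}$. Put $\kappa_0=2C_0$, $L=(\kappa+C_0)^2\log n$ and $g_\lambda=\min\{n(\hat\theta_\lambda-\beta_\lambda)^2,L\}$. Then $F=\sum g_\lambda$ is a local statistic, $nI_n\le Cn^2\log n$, and*
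$$nI_n=F_n+n\sum_{\lambda\notin\Lambda_n}\beta_\lambda^2+R_n,$$
*where $R_n\geq0$, $R_n=0$ on $\Omega_n$, and $\|R_n\|_2=O(n^{-7})$.*

In the next three lemmas $\hat f_n$ is a threshold estimator, $F$ is the statistic of Lemma 3.3, and $\ell_\lambda^*=\min(\ell_\lambda,L)$. We assume (A), and (C) on $H$. Constants may depend on $f$, $H$, $\kappa$ and the wavelets.

LEMMA 3.4. *Let $\lambda\in\Lambda_n(H)$ and $0<\delta\le(\log n)^{-1/2}$. Put $O_\lambda(z)=\sup_{|y-z|\le\delta}|\ell_\lambda^*(y)-\ell^*_\lambda(z)|$. Then*
$$p_\lambda\le Cv_\lambda(\log n)^2,\qquad EO_\lambda(\sigma_\lambda Z)\le C\delta(\log n)^{3/2}p_\lambda .$$

LEMMA 3.5. *Let $B$ be Gaussian white noise with control measure $\mu$, and put $\tilde z_\lambda=\int\psi_\lambda dB$. Let $\Lambda\subset\Lambda_n(H)$ and $W^*=\sum_\Lambda\operatorname{Var}\ell_\lambda^*(\sigma_\lambda Z)$. For every real $a$,*
$$\operatorname{Var}\Big\{\sum_\Lambda\ell^*_\lambda(\tilde z_\lambda)-aB(H)\Big\}\ge W^*/\vartheta_H,\qquad \operatorname{Var}\Big\{\sum_\Lambda\ell^*_\lambda(\tilde z_\lambda)\Big\}\le\vartheta_HW^*.$$

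LEMMA 3.6. *As $n\to\infty$,*
$$(\vartheta_H^{-1/2}-o(1))\sqrt{W_n(H)}-C(\log n)^2\le s_H\le\operatorname{sd}F_H(\Pi)\le(\vartheta_H^{1/2}+o(1))\sqrt{W_n(H)}+C(\log n)^2 .$$

THEOREM 3.1. *Assume (A) and (B), and put $b_n=J_n(\log n)/n$. If $\omega_n>0$, then*
$$\sup_x|P(\Delta_n\le x)-\Phi(x)|\le C(b_n/\omega_n)^\gamma .$$
*Moreover $\omega_n^2\le Cb_n(EI_n+b_n)$. The constant $C$ depends only on $\sup f$, $\kappa$ and the wavelets. In particular, a term-by-term rule has $\Delta_n\xrightarrow{\mathcal D}N(0,1)$ whenever $n\omega_n/(\log n)^2\to\infty$.*

PROOF. Take $F$ from Lemma 3.3, so that $b\asymp nb_n$. For the first assertion we may suppose that $n$ and $n\omega_n/b$ are both large. Lemma 3.3 gives $n\omega_n=\operatorname{sd}(F_n)+O(n^{-7})$, so Lemma 3.2(i) gives $s\ge n\omega_n/C\geq b$. Lemma 3.2(ii) now yields the required bound for $F_n$. Passing from $F_n$ to $nI_n$ changes the Kolmogorov distance by $O(n^{-7})$. This term is absorbed because $b/s\ge n^{-1/2}$.

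Next, Lemma 3.1(i) gives $s^2\le J\sum Eg_\lambda(\Pi)^2\le bEF(\Pi)$, and Lemma 3.2(i) gives $EF(\Pi)\le nEI_n+C(s+b)$. Hence $s^2\le Cb(nEI_n+b)$. Since $n\omega_n\le C(s+b)$, the second assertion follows.

*Remark 3.1.* The bounds are uniform, so $f$ may vary with $n$ as long as $\sup f$ stays bounded. The second bound shows that $I_n/EI_n\to1$ in mean square whenever $EI_n/b_n\to\infty$. In that case formulas for the mean error also describe the error actually incurred.

THEOREM 3.2. *Let $\hat f_n$ be a hard or soft threshold estimator, and assume (A).*

(i) *Suppose that (C) holds on some interval $H$ and that $W_n(H)/(\log n)^4\to\infty$. Then*
$$\Delta_n\xrightarrow{\mathcal D}N(0,1),\qquad\liminf n^2\omega_n^2/W_n(H)\ge1/\vartheta_H .$$
*The condition on $W_n(H)$ holds if $M_n(H)/(\log n)^6\to\infty$. In particular, it holds if the number of $(j,k)\in\Lambda_n(H)$ with $|\beta_{jk}|\ge t_j$ is of larger order than $(\log n)^6$.*

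(ii) *Suppose that $f$ has one-sided limits everywhere and vanishes outside finitely many disjoint intervals $H_i$, on each of which (C) holds. If $W_n=\sum_iW_n(H_i)$ satisfies $W_n/(\log n)^4\to\infty$, then $n^2\omega_n^2/W_n\to1$ and*
$$n(I_n-EI_n)/\sqrt{W_n}\xrightarrow{\mathcal D}N(0,1).$$

PROOF. Here $b=O((\log n)^2)$. By (2.2) and Lemma 3.6,
$$s\ge s_H-2b\ge(\vartheta_H^{-1/2}-o(1))\sqrt{W_n(H)} .$$
Thus $s/b\to\infty$. Lemmas 3.2(ii) and 3.3 give $n\omega_n\sim s$, and Theorem 3.1 applies. The sufficient conditions follow from Lemma 3.4 and the fact that $p_\lambda\ge1/2$ when $|\beta_\lambda|\ge t_j$. This proves (i).

For (ii), fix $\varepsilon>0$ and subdivide the $H_i$ into finitely many intervals $H'_l$ with $\vartheta_{H_l'}\le1+\varepsilon$. Only $O(\log n)$ of the $S_\lambda$ contain an endpoint of one of them, and $v_\lambda\le C(\log n)^2$. Hence $\sum_lW_n(H'_l)\sim W_n$. Terms whose $S_\lambda$ meets no $H_i$ are almost surely constant. By (2.2) and independence,
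$$\Big(\sum_ls_{H'_l}^2\Big)^{1/2}-O(b)\le s\le\operatorname{sd}F(\Pi)\le\Big(\sum_l\operatorname{Var}F_{H'_l}(\Pi)\Big)^{1/2}+O(b).$$
By Lemma 3.6, all limit points of $s^2/W_n$ lie in $[(1+\varepsilon)^{-1},1+\varepsilon]$. So $s^2\sim W_n$, and we conclude as in (i).

COROLLARY 3.1. *Let $f$ be bounded, and suppose that on some open interval it has a continuous $r$-th derivative which is not identically zero. Let $\hat f_n$ be a threshold estimator with $2^{j_1}\ge n^\varepsilon$ for some $\varepsilon>0$. Assume either (C1) or the condition on the thresholds in (C2). Then $\Delta_n\xrightarrow{\mathcal D}N(0,1)$.*

PROOF. There is a compact interval $H$ on which $f$ and $|f^{(r)}|$ are bounded away from zero. By Taylor's formula, $|\beta_{jk}|\ge2^{-j(r+1/2)}/C$ on $\Lambda_n(H)$ for all large $j$. Therefore
$$M_n(H)\ge C^{-1}\min\{2^{j_1},(n/\log n)^{1/(2r+1)}\},\tag{3.1}$$
and Theorem 3.2(i) applies.

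*Remark 3.2.* The corollary puts no restriction, beyond boundedness, on the behaviour of $f$ outside one small interval. It covers, for example, the normal and Cauchy densities.

*Remark 3.3.* The variance $W_n$ has three sources. A coefficient far above the threshold contributes about $2\sigma_\lambda^4$ under hard thresholding, as in a linear wavelet estimator. Under soft thresholding it contributes a further $4\sigma_\lambda^2\tau_\lambda^2$, which is the analogue of the linear term of Ghorai (2003). The third source has no counterpart for linear estimators: a coefficient lying at a large hard threshold contributes about $\tau_\lambda^4/4$.

A threshold estimate integrates to one but can be negative. Define the proper density
$$\hat f_n^+=\max(\hat f_n,0)\Big/\int\max(\hat f_n,0)dx,\qquad I_n^+=\int(\hat f_n^+-f)^2dx .$$
The following condition allows jumps, and zeros of any order less than $2r$.

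(D): There are points $x_1<\cdots<x_q$ such that $f$ vanishes outside $[x_1,x_q]$ and has a bounded continuous $r$-th derivative on each $(x_i,x_{i+1})$. This derivative is not identically zero on at least one of these intervals. If $U$ is the union of those intervals on which $f\not\equiv0$, then the measure of $\{x\in U:f(x)<\delta\}$ is $O(\delta^\zeta)$ for some $\zeta>1/(2r)$.

THEOREM 3.3. *Assume (D). Let $\hat f_n$ be a threshold estimator with $2^{j_1}=n^{1-o(1)}$, and with $t_j\ge\kappa_0\sqrt{\log n/n}$ whenever $2^j>n^{1/(2r+1)}$. Then*
$$(I_n^+-EI_n)/\omega_n\xrightarrow{\mathcal D}N(0,1),\qquad\omega_n=n^{-(4r+1)/(4r+2)+o(1)} .$$

PROOF. Put $N=n^{1/(2r+1)}$. By Corollary 3.1, $\Delta_n$ is asymptotically normal. By (3.1), Lemma 3.4 and Theorem 3.2(i),
$$\omega_n\ge n^{-1-o(1)}N^{1/2}.\tag{3.2}$$

We work on $\Omega_n$, where $|\hat\theta_\lambda-\beta_\lambda|\le C\sqrt{\log n/n}$ for all $\lambda\in\Lambda_n$. Write $\hat f_n-f=u+w$. Here $w$ collects the scaling functions and the wavelets, of all levels, whose interval $S_\lambda$ contains some $x_i$. There are $O(1)$ such terms at each level, and they have $|\beta_{jk}|\le C2^{-j/2}$. Hence
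$$\|w\|_2^2\le C\{(\log n)^2/n+2^{-j_1}\}=n^{-1+o(1)}.$$
The remaining wavelets have $|\beta_{jk}|\le C2^{-j(r+1/2)}$, so those with $2^j>N$ are all discarded. Thus $u$ vanishes outside $U$, and
$$\|u\|_\infty\le C\sqrt{N\log n/n}+CN^{-r}\le CN^{-r}\sqrt{\log n}=:\varepsilon_n .$$
In particular $I_n\le n^{-1+o(1)}N$ on $\Omega_n$. By Lemma 3.3 the same bound holds for $EI_n$. Theorem 3.1 and (3.2) now give the order of $\omega_n$.

Where $\hat f_n<0$ we have $f<|u|+|w|$. At such a point either $|\hat f_n-f|\le2|w|$, or else the point lies in $U$ and both $f$ and $|\hat f_n-f|$ are at most $2\varepsilon_n$. Consequently
$$Q:=\int_{\{\hat f_n<0\}}(\hat f_n-f)^2\le4\|w\|_2^2+C\varepsilon_n^{2+\zeta}\le n^{-1+o(1)}(1+N^{1-r\zeta})=o(\omega_n).$$

Let $h=\max(\hat f_n,0)$ and $m=\int h-1$. Then $0\le I_n-\|h-f\|_2^2\le Q$. Since $\hat f_n$ vanishes outside a fixed bounded set, $0\le m\le C\sqrt Q$. Under (D) we have $\sum|\beta_\lambda|<\infty$, and so
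$$\Big|\int(h-f)f\Big|\le C\sqrt{\log n/n}+C2^{-j_1}+Q\le n^{-1/2+o(1)} .$$
Now
$$I_n^+=(1+m)^{-2}\Big\{\|h-f\|_2^2-2m\int(h-f)f+m^2\|f\|_2^2\Big\},$$
and $I_n\le n^{-1/2}$. It follows that $|I_n^+-I_n|\le CQ+n^{-1/2+o(1)}\sqrt Q$, which is $o(\omega_n)$ by (3.2). The theorem follows.

For $r=2$ the fluctuations have order $n^{-9/10+o(1)}$. This is the order in the balanced case of Ghorai (2003), but it is now reached by a proper density with a threshold that does not depend on the smoothness, and in the presence of jumps.

THEOREM 3.4. *Consider hard thresholding with $t_j=t(n)=\kappa\sqrt{\log n/n}$ for $j\ge0$, where $j_1\to\infty$ and $\kappa$ exceeds a constant depending on the wavelets. There are a bounded positive density $f$ and a sequence of sample sizes along which $\omega_n\sim t(n)^2/2$ and $\Delta_n$ converges to the uniform law on $\{-1,1\}$.*

PROOF. We use the positive function $\rho_\alpha(x)=\sum_k\alpha^{|k|}\phi(x-k)$ of Walter and Shen (1999). Since $\sum_k\phi(x-k)=1$, we have $|\rho_\alpha(x)-\alpha^{|x|}|\le C(\alpha^{-D}-1)\alpha^{|x|}$. Fix $\alpha<1$ so that $\rho_\alpha(x)\ge\alpha^{|x|}/2$, and let $f_0=\rho_\alpha/\int\rho_\alpha$. All wavelet coefficients of $f_0$ with $j\geq0$ vanish. Put
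$$f=f_0+\sum_{m\ge1}t(n_m)\psi_{m,0}.$$
Choose $n_m$ increasing so fast that the series is bounded in absolute value by $f_0/2$, and that
$$t(n_{m+1})\le t(n_m)/3,\qquad j_1(n_m)\ge m,\qquad \log n_m\ge m^2 .$$
Take $\kappa\ge\kappa_0$, where $\kappa_0$ corresponds to the bound $2\sup f_0$.

Let $n=n_m$ and $z=\sqrt n(\hat\beta_{m,0}-\beta_{m,0})$. On $\Omega_n$ the coefficients $(i,0)$ with $1\le i<m$ are kept, the coefficient $(m,0)$ is kept exactly when $z>0$, and all other wavelet coefficients are discarded. Therefore, on $\Omega_n$,
$$nI_n=\text{constant}+nt(n)^21\{z\le0\}+R,$$
where $R$ is at most the sum of $n(\hat\beta_\lambda-\beta_\lambda)^2$ over the scaling functions and $m$ wavelets. Fourth moment bounds for sums of independent vectors give $\|R\|_2=O(m)=o(\log n)$. The complement of $\Omega_n$ is negligible by Lemma 3.3. Hence, after subtraction of a constant, $I_n/t(n)^2-1\{z\le0\}$ tends to zero in mean square. By Lyapunov's theorem $P(z\le0)\to1/2$, which completes the proof.

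## 4. Proofs of lemmas

We use the Mecke formula, the Poincaré inequality and the chaos expansion for Poisson processes, as given in Last and Penrose (2018).

PROOF OF LEMMA 3.1. (i) In either model the $q$-th chaos kernel of $g_\lambda$ is supported in $S_\lambda^q$. At any point of $\mathbb R^q$, at most $J$ of these kernels are nonzero. Apply the Cauchy–Schwarz inequality pointwise, integrate, and sum over $q$. Infinite sums are obtained as limits, since $\sum|g_\lambda(\Pi)-g_\lambda(\emptyset)|\le b\Pi(\mathbb R)$.

(ii) By the Mecke formula,
$$c=n^{-1}\operatorname{Cov}(F(\Pi),\Pi(\mathbb R))=\int E\{F(\Pi\cup\{x\})-F(\Pi)\}\mu(dx),$$
so $|c|\le b$. Adding a point changes $F$ by at most $b$. It changes $G_H$ by at most $2b$, and only if the point lies in $H$. The other two bounds follow from the Poincaré inequality, which bounds the variance by the integral of the expected squared change against $n\mu$.

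(iii) Let $\mathcal F_x$ be generated by $\Pi\cap(-\infty,x]$, and let $Y_x=E(G_H(\Pi)\mid\mathcal F_x)$. We obtain $Y_x$ by integrating out the points to the right of $x$. Hence it is continuous between points of $\Pi$, and it jumps by at most $2b$ at each of them.

By (2.1), $G_H$ is the sum of an $\mathcal F_x$-measurable term, the independent centred term $G_{H\cap(x,\infty)}$, and a remainder bounded by $b$. So by (2.2),
$$E\{(Y_\infty-Y_x)^2\mid\mathcal F_x\}^{1/2}\le d(H\cap(x,\infty))+b\le d(H)+3b .$$
The John–Nirenberg inequality for martingales (Dellacherie and Meyer (1982)) has the following consequence. If the jumps of a centred martingale and these conditional standard deviations are all bounded by a number $A$, then its terminal value has $L_4$ norm at most $CA$. This proves (iii).

PROOF OF LEMMA 3.2. Let $E_n$ denote exp\-ectation for the sample, which has the law of $\Pi$ given $\Pi(\mathbb R)=n$. If $\mu(A)<1$, the law of the sample restricted to $A$ has density
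$$h_A(\xi)=P\{\Pi(A^c)=n-\xi(A)\}\big/P\{\Pi(\mathbb R)=n\}\tag{4.1}$$
with respect to the law of $\Pi\cap A$. By Stirling's formula, $h_A\le C$ when $\mu(A)\le1/2$. Cut the line at a median. Then (2.1), (2.2) and Lemma 3.1(iii) give $(E_nG_{\mathbb R}^4)^{1/4}\le C(s+b)$, which is (i).

For (ii) we may assume that $\varepsilon=b/s$ is small. Put $m=\lfloor\varepsilon^{-1/10}\rfloor$ and $K=m^5$. Then $Kb/s\le m^{-5}$. Also $m^{10}\le\sqrt n$, by Lemma 3.1(ii).

*Step 1: a partition.* First cut the line into $K$ intervals of mass $1/K$. Traverse each of them in steps of mass $1/(nK)$, and make a new cut as soon as the current piece has $d\ge s/\sqrt K$. By (2.1) and Lemma 3.1(ii), one step increases $d$ by at most $3b$. So every resulting piece $A_i$ satisfies
$$\mu(A_i)\le1/K,\qquad d(A_i)\le2s/\sqrt K .$$
Fewer than $2K$ new cuts are made, for otherwise (2.2) would give $\sqrt2s\le s+4Kb$. Thus there are at most $3K$ pieces. The vectors
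$$V_i=\big(G_{A_i}(\Pi)/s,\ \{\Pi(A_i)-n\mu(A_i)\}/\sqrt n\big)$$
are independent and centred. By Lemma 3.1(iii) and the formula for Poisson moments, $\|V_i\|_4\le CK^{-1/2}$. Hence
$$\sum_iE|V_i|^3\le CK^{-1/2}.\tag{4.2}$$

*Step 2: setting an interval aside.* The partition refines a partition into $m$ intervals of mass $1/m$. By (2.2) one of these, say $H$, has $d(H)\le2s/\sqrt m$. Put $G'=\sum_{A_i\subset H^c}G_{A_i}$. By (2.1),
$$|G_{\mathbb R}-G'-G_H|\le3Kb.\tag{4.3}$$
Together with the bound on $h_H$, this gives
$$E_n|G_{\mathbb R}-G'|\le Cs/\sqrt m.\tag{4.4}$$

Let $(Y,Z')$ be a centred Gaussian vector with the covariance of $V=\sum_{A_i\subset H^c}V_i$. Then $\operatorname{Var}Z'=1-1/m$, and $\operatorname{Var}Y=1+O(1/m)$ by (4.3). By the choice of $c$, $G_{\mathbb R}(\Pi)$ is uncorrelated with $\Pi(\mathbb R)$. So (4.3) also gives
$$|\operatorname{Cov}(Y,Z')|\le\frac{d(H)}{s\sqrt m}+\frac{3Kb}{s}=O(1/m).$$

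*Step 3: fixing the sample size.* Poisson probabilities with mean $\nu$ differ uniformly by $O(1/\nu)$ from the corresponding normal density. Therefore (4.1) gives
$$h_{H^c}=\sqrt m\,e^{-mz^2/2}+O(m/\sqrt n),$$
where $z$ is the second coordinate of $V$.

Let $\chi$ and its first three derivatives be bounded by one. The third derivatives of $\chi(y)\sqrt m\,e^{-mz^2/2}$ are $O(m^2)$. Replacing the $V_i$ one at a time by Gaussian vectors with the same covariances, and using (4.2), we get
$$E_n\chi(G'/s)=E\{\chi(Y)\sqrt m\,e^{-mZ'^2/2}\}+O(m^2K^{-1/2}+m/\sqrt n).$$
The weight $\sqrt m\,e^{-mZ'^2/2}$ has mean one. Under the weighted measure, $Y$ is centred normal with variance
$$\operatorname{Var}Y-\operatorname{Cov}(Y,Z')^2=1+O(1/m).$$
In view of (4.4),
$$|E_n\chi(G_{\mathbb R}/s)-E\chi(Z)|\le Cm^{-1/2}\le C\varepsilon^{1/20}.$$

Smoothing indicators of half-lines shows that the Kolmogorov distance of $G_{\mathbb R}/s$ from $N(0,1)$ is at most $C\varepsilon^{1/80}$. By (i) its fourth moment is bounded. Truncation at $\varepsilon^{-1/320}$ then shows that its mean and variance differ from $0$ and $1$ by at most $C\varepsilon^{1/160}$. Since $G_{\mathbb R}=F_n-EF(\Pi)$ at the sample, (ii) follows.

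PROOF OF LEMMA 3.3. The variable $z_\lambda=\sqrt n(\hat\beta_\lambda-\beta_\lambda)$ has variance at most $\sup f$. It is a sum of independent terms bounded by $C/\sqrt{\log n}$. By Bernstein's inequality we can choose $C_0$ so that
$$P(|z_\lambda|>C_0\sqrt{\log n})\le2n^{-45}.\tag{4.5}$$
We take $C_0$ large enough for (4.5) to hold also for $n^{-1/2}\int\psi_\lambda d(\Pi-n\mu)$ and for $\sigma_\lambda Z$.

The masses $\pi_\lambda=\mu(\operatorname{supp}\psi_\lambda)$ have sum $O(\log n)$ over $\Lambda_n$. Apply (4.5) to the $O(n^{23}\log n)$ indices with $\pi_\lambda>n^{-23}$. The probability that any other support contains two observations is at most $Cn^{-21}\log n$. If such a support contains at most one observation, then $|z_\lambda|\le C$. This proves the bound for $\Omega_n$.

The decomposition of $nI_n$ is Parseval's identity, and on $\Omega_n$ the truncation at $L$ has no effect. Finally, $\sum\hat\beta_\lambda^2\le C2^{j_1}$, and at most $nJ_n$ of the $S_\lambda$ contain an observation. Hence $\sum\hat\theta_\lambda^2\le Cn\log n$. It follows that $R_n\le nI_n\le Cn^2\log n$, and so $\|R_n\|_2=O(n^{-7})$.

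PROOF OF LEMMA 3.4. Drop the index $\lambda$, and assume by symmetry that $a\ge0$. On $\Lambda_n(H)$, $\sigma$ is bounded away from zero and infinity. Put $u=(\tau-a)/\sigma$. Then $u\le C\sqrt{\log n}$ and $P(Z>u)\le p\le2P(Z>u)$.

Given $Z>u$, the density of $Z$ is at most $C\sqrt{\log n}$, and $\ell(\sigma Z)=(\sigma Z-w)^2$ with $w=0$ or $w=\tau$. For every $y$, the set $\{z:|(\sigma z-w)^2-y|\le\eta\}$ has length at most $C\sqrt\eta$. Taking $\eta$ to be a small multiple of $1/\log n$, we get
$$\operatorname{Var}(\ell(\sigma Z)\mid Z>u)\ge(\log n)^{-2}/C .$$
Multiplying by $P(Z>u)$ gives the first inequality.

The function $\ell^*$ is constant where $|a+z|\le\tau$. It has Lipschitz constant $2\sqrt L$ on each of the two remaining half-lines. Therefore
$$O(z)\le2\delta\sqrt L\,1\{|a+z|>\tau\}+L\,1\{||a+z|-\tau|\le\delta\}.$$
Since $\delta u_+\le C$, the normal density within $\delta/\sigma$ of $u$ or of $-(\tau+a)/\sigma$ is at most $C(1+u_+)P(Z>u)$. So the last event has probability at most $C\delta\sqrt{\log n}\,p$. The second inequality follows.

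PROOF OF LEMMA 3.5. Let $e_{\lambda q}$ be the coefficients of $\ell_\lambda^*(\sigma_\lambda\,\cdot)$ in the orthonormal Hermite basis, so that $W^*=\sum_\lambda\sum_{q\ge1}e_{\lambda q}^2$. Put $\varrho_{\lambda\lambda'}=\int\psi_\lambda\psi_{\lambda'}f/(\sigma_\lambda\sigma_{\lambda'})$. The first variance in the lemma equals
$$\int_H\Big(\sum_\lambda e_{\lambda1}\psi_\lambda/\sigma_\lambda-a\Big)^2f+\sum_{q\ge2}\sum_{\lambda,\lambda'}e_{\lambda q}e_{\lambda'q}\varrho_{\lambda\lambda'}^q .\tag{4.6}$$
By orthonormality of the $\psi_\lambda$, the eigenvalues of the correlation matrix $\varrho$ lie in $[1/\vartheta_H,\vartheta_H]$. The same is true of its entrywise powers. To see this, multiply the positive semidefinite matrices $\varrho-\vartheta_H^{-1}\mathrm{Id}$ and $\vartheta_H\mathrm{Id}-\varrho$ entrywise by $(\varrho_{\lambda\lambda'}^{q-1})$, and apply Schur's product theorem.

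The $\psi_\lambda$ are also orthogonal to constants on $H$. So the integral in (4.6) is at least $\vartheta_H^{-1}\sum e_{\lambda1}^2$ for every $a$, and it is at most $\vartheta_H\sum e_{\lambda1}^2$ for $a=0$. Summing over $q$ proves the lemma.

PROOF OF LEMMA 3.6. The sum $F_H$ contains a bounded number of scaling terms. Deleting them changes standard deviations by $O(\log n)$. Under (C2), the indices with $2^j>n(\log n)^{-15}$ have $a_\lambda=o(1)$. By (4.5), deleting them changes all the quantities in the lemma by $o(1)$. So we may assume (C1), and write
$$F_H(\Pi)=\sum_{\Lambda_n(H)}\ell_\lambda^*(z_\lambda),\qquad z_\lambda=n^{-1/2}\int\psi_\lambda d(\Pi-n\mu).$$
By Lemma 3.1(i), $\operatorname{Var}F_H(\Pi)\le C2^{j_1}(\log n)^3=o(n)$. Hence the minimizer in the definition of $s_H$ tends to zero.

For $|a|\le1$ and an interval $A\subset H$, define
$$Y(A)=\sum_{\Lambda_n(A)}\ell^*_\lambda(z_\lambda)-a\{\Pi(A)-n\mu(A)\},\qquad \tilde Y(A)=\sum_{\Lambda_n(A)}\ell_\lambda^*(\tilde z_\lambda)-a\sqrt nB(A).$$
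We shall prove that, uniformly in $a$,
$$|\operatorname{sd}Y(H)-\operatorname{sd}\tilde Y(H)|\le C(\log n)^2+C\sqrt{M_n(H)}\,(\log n)^{-3/2}.\tag{4.7}$$
A coupling applied to the whole sum would be too crude for this. We apply it to small blocks and then add variances.

Proceeding from left to right, cut $H$ into intervals $A_1,\ldots,A_K$ such that $M_n(A_i)\le(\log n)^7+J_n$ for every $i$, and $M_n(A_i)\ge(\log n)^7$ for $i<K$. Then
$$K\le1+M_n(H)(\log n)^{-7}.$$
At most $KJ_n$ terms belong to no block. By Lemma 3.1(i), their sum has variance at most $Kb^2$ in either model. Therefore
$$\operatorname{sd}Y(H)=\Big(\sum_i\operatorname{Var}Y(A_i)\Big)^{1/2}+O(\sqrt K(\log n)^2),\tag{4.8}$$
and the same holds for $\tilde Y$.

By the theorem of Komlós *et al.* (1975), $\Pi$ and $B$ can be constructed on one space so that
$$\Gamma=\sup_x\big|(\Pi-n\mu-\sqrt nB)(-\infty,x]\big|$$
satisfies $P(\Gamma>C\log n+y)\le Ce^{-y/C}$ for $y>0$. Integration by parts gives $|z_\lambda-\tilde z_\lambda|\le C2^{j/2}\Gamma/\sqrt n$. Outside an event of probability $n^{-10}$, this is at most $\delta=C(\log n)^{-13/2}$ for all $\lambda$. Hence
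$$\|Y(A_i)-\tilde Y(A_i)\|_2\le\Big\|\sum_{\Lambda_n(A_i)}O_\lambda(\tilde z_\lambda)\Big\|_2+C\log n .$$
By Lemma 3.4, the sum on the right has mean at most
$$C\delta(\log n)^{3/2}M_n(A_i)\le C(\log n)^2.$$
By Lemma 3.1(i) and $O_\lambda\le L$, its variance is at most $J_nL$ times its mean. Thus $\|Y(A_i)-\tilde Y(A_i)\|_2\le C(\log n)^2$ for every $i$. Combining this with (4.8) and the bound on $K$ gives (4.7).

By Lemma 3.4, the last term in (4.7) is $O(\sqrt{W_n(H)/\log n})$. By (4.5), replacing $\ell_\lambda$ by $\ell^*_\lambda$ changes $\sqrt{W_n(H)}$ by $o(1)$. Now apply Lemma 3.5. Taking $a$ to be the minimizer in $s_H$ gives the lower bound, and taking $a=0$ gives the upper bound.
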